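\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,float}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ramp}{\operatorname{ramp}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\Sparse}{\mathsf{SparseMarkovCCE}}

\title{Independent Learning in Markov Games\\ When Half of the Shared Randomness Is Lost}
\author{Claude}
\date{Autonomous unpublished manuscript}

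\begin{document}
\maketitle

\begin{abstract}
We study how much correlation the players of a general-sum Markov game need in order to learn efficiently. No-regret play is tractable with a shared random string and $\PPAD$-hard without one. Yorulmaz, Ayd{\i}n and Ba\c{s}ar asked whether anything weaker than shared randomness suffices, and where the boundary lies. Suppose that random packets are broadcast and each player misses each packet independently with probability $1/2$. No two players can then agree on a fair bit with probability above $3/4$. Nevertheless, for any number $m$ of players, we give a polynomial-time algorithm with regret $O(H\sqrt{T\log m})$ against all history-dependent deviations, over $T$ episodes of horizon $H$. In discounted games it reaches an $\varepsilon$-approximate coarse correlated equilibrium in time polynomial in the size of the game, $1/\varepsilon$ and $1/(1-\gamma)$. We also prove a matching lower bound. The joint law of the signals of any two of our players is at least $1/2$ times the product of its marginals. If $1/2$ is replaced by any larger constant, then no-regret play with Markov policies is $\PPAD$-hard, whatever the signals are, and already for two players.
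\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning (MARL), several agents with separate objectives learn to act in one environment \citep{ZYB21}. The usual model is the Markov game \citep{Shapley53}, in which the joint action determines both the players' costs and the law of the next state. The usual goal is that every player have small regret, so that the empirical play is an approximate coarse correlated equilibrium (CCE).

Whether this goal can be reached efficiently depends on how the players randomize. In \emph{independent} learning, each player draws her action with her own coins. With \emph{shared randomness}, all players read the same fresh random string, and so they can sample any joint action distribution. The second model requires exact agreement at every step. Agents who sense a common random process through imperfect sensors have something in between: their observations are correlated, but none of them knows which observations the others share. This leads to the question of this paper:
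\begin{quote}\centering\emph{Is efficient no-regret learning in general-sum Markov games possible with signals from which the players cannot extract even one common random bit?}\end{quote}

In normal-form games no signal is needed, because the episode counter provides all the correlation that a CCE requires \citep{CBL06}. In a Markov game this fails. A deviating player can infer the counter from the first steps of an episode and exploit it in the remaining steps.

Accordingly, the known polynomial-time methods for general-sum Markov games use exact shared randomness. These include V-learning and its relatives \citep{JLWY24,SMB22,MB23} and the algorithm of \citet{DGZ23}. Without it, \citet{FGK23} proved that no-regret play is $\PPAD$-hard, even if the game is known and all the policies are computed centrally. The closest work to ours is that of \citet{YAB26}. Using no correlation, they obtain regret $O(T^{1-3/(3H+1)})$, which gives quasi-polynomial time for a fixed discount factor, and they extend the hardness result to discounted games. They close by asking for the boundary between independent learning and more permissive information models, and in particular whether a model weaker than shared randomness is tractable.

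A perturbation argument does not answer this question. If the players execute an arbitrary CCE through a device that fails with constant probability, then their average regret can be constant. The equilibrium has to be chosen with the failures in mind, and the set of distributions that a noisy device can produce is not convex. Our contributions are the following.

\begin{enumerate}[leftmargin=1.45em]
\item In Section~\ref{sec:main}, we show that one game-independent source of signals suffices for every Markov game. In this source each player hears each broadcast packet with probability $1/2$ and keeps only the first packet she hears. Our algorithm runs in polynomial time and has regret at most $H\sqrt{2T\log m}+1$ (Theorem~\ref{thm:markov}). Its core is a new method for a single stage (Theorem~\ref{thm:stage}). We also treat a shared string that fails silently (Corollary~\ref{cor:silent}) and unknown games (Theorem~\ref{thm:unknown}).

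\item In Section~\ref{sec:disc}, we deduce a fully polynomial guarantee for discounted games (Corollary~\ref{cor:disc}).

\item In Section~\ref{sec:lower}, we locate the boundary. Call a source \emph{$\theta$-independent} if the joint law of any two signals is at least $\theta$ times the product of their laws. Shared randomness has $\theta=0$, independent learning has $\theta=1$, and our source has $\theta=1/2$. For every $\theta>1/2$ and every $m\ge2$, no-regret play with Markov policies is $\PPAD$-hard (Theorem~\ref{thm:lower}). So, unless $\PPAD$ is easy, \emph{a $\theta$-independent source that permits efficient learning exists if and only if $\theta\le1/2$}.
\end{enumerate}

Unlike the algorithm of \citet{YAB26}, ours is not radically uncoupled. It uses the costs of all players, which are either known or announced through observed actions. The lower bounds cited above allow all of this, so the noisy signal is the only resource responsible for tractability.

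\section{Preliminaries and Notations}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and let $\Delta(X)$ be the set of distributions on a finite set $X$. Shannon entropy is denoted by $\Ent$, and logarithms are natural. For measures, $P\ge Q$ means that $P(E)\ge Q(E)$ for every event $E$.

\subsection{Finite-horizon Markov games}

An $m$-player game $G=(H,\{S_h\},\{A_i\},\{P_h\},\{\ell_h^i\},s_1)$ has a horizon $H$, finite state sets $S_h$, and finite action sets with $|A_i|\ge2$. With $A=\prod_iA_i$, the kernels are $P_h:S_h\times A\to\Delta(S_{h+1})$ and the costs are $\ell_h^i:S_h\times A\to[0,1]$. The game is given by explicit tables of total bit length $|G|$. In particular, $|A|\le|G|$.

A \emph{joint Markov policy} $\nu$ specifies a distribution $\nu_h(\cdot\mid s)\in\Delta(A)$ for each $h$ and $s\in S_h$. The expected total cost of player $i$ is $V^i(\nu)$. A \emph{general policy} $\pi^i\in\Pi_i^{\mathrm{gen}}$ maps each history of states and joint actions to $\Delta(A_i)$. In the profile $\pi^i\odot\nu^{-i}$, player $i$ follows $\pi^i$ while the others draw their actions from the corresponding marginal of $\nu_h(\cdot\mid s)$.

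\begin{definition}[Regret and gap]
For joint Markov policies $\nu,\nu_1,\dots,\nu_T$, let
\[
\Reg_T^i:=\sup_{\pi^i\in\Pi_i^{\mathrm{gen}}}\sum_{t=1}^T\bigl[V^i(\nu_t)-V^i(\pi^i\odot\nu_t^{-i})\bigr],
\qquad
\Gap^i(\nu):=V^i(\nu)-\inf_{\pi^i\in\Pi_i^{\mathrm{gen}}}V^i(\pi^i\odot\nu^{-i}).
\]
The uniform mixture of $\nu_1,\dots,\nu_T$ is an $\varepsilon$-approximate CCE if $\Reg_T^i\le\varepsilon T$ for all $i$.
\end{definition}

Clearly $\Reg_T^i\le\sum_t\Gap^i(\nu_t)$. A gap can be negative when $\nu$ is correlated.

\subsection{Signal sources}

A \emph{source} is the law of a tuple $(Z_1,\dots,Z_m)$. A fresh tuple is drawn at each step of each episode. Player $i$ sees only $Z_i$. Her action is a possibly randomized function of the episode, the step, the current state and $Z_i$, so each episode is played according to a joint Markov policy. As in the definition of a CCE, and as in the literature on shared randomness, a deviating player does not consult her signal.

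\begin{definition}[$\theta$-independence]
A law $P$ on a product of $m$ spaces is \emph{$\theta$-independent} if its marginals satisfy $P_{ij}\ge\theta\,P_i\otimes P_j$ for all $i\ne j$.
\end{definition}

This property passes from signals to actions, because each player processes her signal separately. It also bounds the \emph{maximal correlation} of $Z_i$ and $Z_j$, which is the largest correlation coefficient between a function of $Z_i$ and a function of $Z_j$. Indeed, $P_{ij}$ is a mixture of the product law, with weight $\theta$, and another law with the same marginals, so the maximal correlation is at most $1-\theta$. Taking independent copies does not increase maximal correlation \citep{Wit75}. Hence two fair bits computed from any number of copies of a $\frac12$-independent source agree with probability at most $3/4$.

\begin{definition}[Lossy beacon]
Packets are emitted at the points of a rate-one Poisson process on $[0,\infty)$. Each carries an independent uniform mark in $[0,1]$. Each player hears each packet independently with probability $1/2$. The signal $Z_i$ consists of the time and the mark of the first packet that player $i$ hears.
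\end{definition}

\begin{lemma}\label{lem:source}
Under the lossy beacon, the joint law of the signals of any $k$ players is at least $2^{-k(k-1)/2}$ times the product of their laws. In particular, the source is $\frac12$-independent. All $m$ players hold the same packet with probability $1/(2^m-1)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:source}.
\end{proof}

\subsection{Discounted Markov games}

A discounted game has a single state set, a single kernel, costs $\ell^i\in[0,1]$ and a discount factor $\gamma\in(0,1)$. The value of player $i$ is $\E\sum_{h\ge1}\gamma^{h-1}\ell^i(s_h,a_h)$. Markov policies may depend on $h$. Regret and CCE are defined as above.

\section{Main Algorithm and Results for Episodic Markov Games}\label{sec:main}

We first solve one stage, controlling only a weighted sum of the players' incentives to deviate. Backward induction extends this to an episode. Varying the weights across episodes then controls each player separately.

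\subsection{A single stage}

Fix costs $c_i:A\to[0,1]$ and weights $\alpha\in\Delta([m])$. For a profile of deviations $\xi\in A$ and a played profile $a\in A$, let
\[
r(\xi,a):=\sum_{i=1}^m\alpha_i\bigl[c_i(a)-c_i(\xi_i,a_{-i})\bigr]\in[-1,1].
\]
We want the beacon to generate a random profile $a$ with $\E\,r(\xi,a)\le\delta$ for every $\xi$.

Cut the time axis of the beacon into slots $[(k-1)\eta,k\eta)$ for $k\in[K]$, and attach a table $\mu_k\in\Delta(A)$ to slot $k$. The mark of a packet in slot $k$ is decoded, through the inverse distribution function of $\mu_k$, as a profile with law $\mu_k$. Each player plays her own coordinate of the profile in her packet. If she hears nothing before time $K\eta$, she plays a fixed action.

At any time, the players who have already heard a packet form a \emph{partial profile} $b\in\prod_i(A_i\cup\{\bot\})$, where $\bot$ is a blank. A packet in slot $k$ changes $b$ as follows: draw $\xi'\sim\mu_k$ and a uniform subset $J\subseteq[m]$, and fill the blanks in $J$ from $\xi'$. Let $M_k$ be the stochastic matrix of this step. We write $b\vee\xi$ for the profile obtained by filling all the blanks of $b$ from $\xi$.

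\begin{algorithm}[H]
\caption{Gibbs Completion}\label{alg:stage}
\begin{algorithmic}[1]
\State \textbf{Input:} costs $c_1,\dots,c_m$, weights $\alpha$, accuracy $\delta\in(0,1)$.
\State Set $\beta=\lceil4\log|A|/\delta\rceil$, $\tau=\lceil2\log(8m/\delta)\rceil$, $K=\lceil12\tau^2\beta/\delta\rceil$ and $\eta=\tau/K$.
\State Let $p_0$ be the point mass at $(\bot,\dots,\bot)$.
\For{$k=1,\dots,K$}
\State $\varphi_{k-1}(\xi)=\E_{b\sim p_{k-1}}\,r(\xi,b\vee\xi)$ for all $\xi\in A$.
\State $\mu_k(\xi)\propto\exp\bigl(\beta\varphi_{k-1}(\xi)\bigr)$.
\State $p_k=p_{k-1}\exp\bigl(\eta(M_k-I)\bigr)$. \Comment{Law of the partial profile at time $k\eta$}
\EndFor
\State \textbf{Output:} the tables $\mu_1,\dots,\mu_K$.
\end{algorithmic}
\end{algorithm}

The first design choice is the score $\varphi_k(\xi)$. It is the gain from the deviations $\xi$ if all the players who are still waiting end up playing $\xi$ themselves. It equals zero at the start, when everyone is waiting, and it equals the true gain once nobody is waiting.

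The second design choice is to use one Gibbs distribution on joint profiles in two roles. It weights the deviations, as in exponential weights, and it also supplies the next packet. The idea of playing the distribution of the deviations goes back to \citet{HS89} and \citet{PR08}, where that distribution is a product. Here the score couples the players, so the distribution is correlated, and the proof relies on the sign of this correlation.

\begin{theorem}\label{thm:stage}
Let $\nu\in\Delta(A)$ be the law of the profile generated by the lossy beacon and the tables of Algorithm~\ref{alg:stage}. Then
\[
\sum_{i=1}^m\alpha_i\Bigl[\E_\nu c_i(a)-\min_{a_i'\in A_i}\E_\nu c_i(a_i',a_{-i})\Bigr]\le\delta .
\]
The algorithm can be implemented deterministically in time polynomial in the input length and $1/\delta$.
\end{theorem}

\begin{proof}[Proof Outline]
The full proof is in Appendix~\ref{app:stage}. Draw a deviation $\xi$ and a packet $\xi'$ independently from $\mu_k$. Let $\chi$ agree with $\xi'$ on the set $J$ of players who hear the packet, and with $\xi$ elsewhere. Since $J$ and its complement have the same law, the expected score of $\xi$ \emph{after} the packet equals the expected score of $\chi$ \emph{before} it (Lemma~\ref{lem:symmetry}). This step is where the probability $1/2$ is needed. Next, $\chi$ has at least as much entropy as $\xi$, and $\mu_k$ maximizes expected score plus entropy divided by $\beta$. So $\chi$ scores no more than $\xi$ in expectation (Lemma~\ref{lem:entropy}). A packet therefore never increases the $\mu_k$-average score, and the usual potential argument keeps all scores below $\delta$.
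\end{proof}

Continuous time is only a convenience. Suppose there are $K$ numbered packets with independent random contents, and each player hears each one with probability $q\ge1/2$. Each player keeps a heard packet with probability $1/(2q)$, and ignores it unless its content lies in a fixed set of probability $\eta$. Replacing the matrix exponential by $(1-\eta)I+\eta M_k$, the proof applies unchanged.

\subsection{Episodic Markov games with a known model}

Let $B$ be any upper bound on a player's total cost in an episode, for example $B=H$. Algorithm~\ref{alg:markov} is deterministic. Every player can run it separately and obtain the same tables.

\begin{algorithm}[H]
\caption{Weighted Backward Induction}\label{alg:markov}
\begin{algorithmic}[1]
\State \textbf{Input:} game $G$, episode count $T$, cost bound $B$.
\State Set $\delta=1/(2H^2T)$ and $\eta'=B^{-1}\sqrt{2\log(m)/T}$.
\For{$t=1,\dots,T$}
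\State Set $\alpha_{t,i}\propto\exp\bigl(\eta'\sum_{t'<t}\Gap^i(\nu_{t'})\bigr)$ and $W^i_{H+1}\equiv0$ for $i\in[m]$.
\For{$h=H,\dots,1$ and $s\in S_h$}
\State $c_i(a)=\frac1H\bigl[\ell_h^i(s,a)+\sum_{s'}P_h(s'\mid s,a)W^i_{h+1}(s')\bigr]$ for all $i$ and $a$.
\State Run Algorithm~\ref{alg:stage} on $(c,\alpha_t,\delta)$, and let $\nu_{t,h}(\cdot\mid s)$ be the induced law.
\State $W^i_h(s)=H\min_{a_i'}\E_{a\sim\nu_{t,h}(\cdot\mid s)}\,c_i(a_i',a_{-i})$. \Comment{Best-response value}
\EndFor
\State Play episode $t$ with these tables and the lossy beacon.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:markov}
Algorithm~\ref{alg:markov} can be implemented in time $\poly(|G|,T)$, and for every player $i$,
\[
\Reg_T^i\le\sum_{t=1}^T\Gap^i(\nu_t)\le B\sqrt{2T\log m}+1 .
\]
In particular, for $\varepsilon\in(0,1]$, the empirical play over $O(H^2\log m/\varepsilon^2)$ episodes is an $\varepsilon$-approximate CCE.
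\end{theorem}

\begin{proof}[Proof Outline]
The stage games use best-response values as continuation costs. With this choice, Theorem~\ref{thm:stage} telescopes to $\sum_i\alpha_{t,i}\Gap^i(\nu_t)\le H^2\delta$, even though individual gaps may be large. The weights $\alpha_t$ follow exponential weights over the players, so no player's cumulative gap is much above the weighted one. See Appendix~\ref{app:markov}.
\end{proof}

The same result covers a second kind of noise. The \emph{silently failing source} with parameter $\theta$ gives all players the same uniform number with probability $1-\theta$, and gives them independent uniform numbers otherwise. Nobody is told which case occurred.

\begin{corollary}\label{cor:silent}
If $\theta\le2^{-m(m-1)/2}$, then regret $B\sqrt{2T\log m}+2$ is attainable in time $\poly(|G|,T)$ with the silently failing source.
\end{corollary}

\begin{proof}
Let $\nu$ be a stage law of Algorithm~\ref{alg:markov} and let $\bar\nu$ be the product of its marginals. By Lemma~\ref{lem:source}, $\nu':=(\nu-\theta\bar\nu)/(1-\theta)$ is a distribution, and it has the same marginals as $\nu$. Let each player decode her number as a profile with law $\nu'$ and play her own coordinate. The resulting law is $(1-\theta)\nu'+\theta\bar\nu=\nu$. Rounding $\nu'$ to inverse-polynomial accuracy adds at most $1$ to the regret.
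\end{proof}

This source is $\theta$-independent. For two players, Corollary~\ref{cor:silent} and Theorem~\ref{thm:lower} below therefore show that the largest tolerable failure probability is exactly $1/2$.

\subsection{Episodic Markov games with an unknown model}

Now suppose that the players know only the horizon, the state sets and the action sets. Each player observes the visited states, the joint actions and her own incurred costs.

\begin{theorem}\label{thm:unknown}
Let $\varepsilon,\delta_0\in(0,1)$ and $S=\sum_h|S_h|$. There is a number $T=\poly(S,|A|,H,1/\varepsilon,\log(1/\delta_0))$ and a polynomial-time learning algorithm, using Markov policies and the lossy beacon, such that with probability at least $1-\delta_0$ we have $\Reg_T^i\le\varepsilon T$ for all $i$.
\end{theorem}

\begin{proof}[Proof Outline]
Exploration needs only deterministic joint policies, so it needs no correlation. Afterwards the players announce their observed costs through their actions and run Algorithm~\ref{alg:markov} on the common estimate. See Appendix~\ref{app:unknown}.
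\end{proof}

\section{Approximating Equilibria in Discounted Markov Games}\label{sec:disc}

We pass to discounted games by truncation, as in \citet{YAB26}. Because Theorem~\ref{thm:markov} is polynomial in the horizon, the result is polynomial in all parameters.

\begin{corollary}\label{cor:disc}
In a discounted game $G$, the players can use the lossy beacon to attain
\[
\Reg_T^i\le\frac{\sqrt{2T\log m}}{1-\gamma}+2\qquad\text{for all }i\in[m]
\]
in time $\poly(|G|,T,1/(1-\gamma))$. Thus $O\bigl(\log m/((1-\gamma)\varepsilon)^2\bigr)$ episodes give an $\varepsilon$-approximate CCE.
\end{corollary}

\begin{proof}
Let $L=\lceil(1-\gamma)^{-1}\log(T/(1-\gamma))\rceil$, so that $\gamma^L/(1-\gamma)\le1/T$. Apply Theorem~\ref{thm:markov} to the $L$-step game with costs $\gamma^{h-1}\ell^i$ and $B=1/(1-\gamma)$, and play fixed actions after step $L$. Under any profile, the omitted steps contribute between $0$ and $1/T$ to the value. They therefore add at most $1$ to the regret.
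\end{proof}

\section{Computational Lower Bound for Weaker Sources}\label{sec:lower}

We now show that no source with $\theta>1/2$ can replace the lossy beacon. Following \citet{FGK23}, we prove hardness for a centralized search problem, which is a relaxation of the learning task.

\begin{definition}
In the problem $(T_{\max},\varepsilon,\theta)$-$\Sparse$, the input is a Markov game. The output is a list $\nu_1,\dots,\nu_T$ of $T\le T_{\max}$ joint Markov policies such that every $\nu_{t,h}(\cdot\mid s)$ is $\theta$-independent and $\Reg_T^i\le\varepsilon T$ for all $i$.
\end{definition}

For two players and $\theta=1$, this is the problem of \citet{FGK23}. The definition allows the source to depend on the game, the episode, the step and the state.

We reduce from $\mathsf{PureCircuit}$. An instance has nodes $[n]$, each of which is the output of exactly one gate, and each gate involves three distinct nodes. A solution assigns a value in $\{0,1,*\}$ to every node so that all gates are satisfied:
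\begin{itemize}
\item A \textsc{nor} gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A \textsc{purify} gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, then both outputs equal it.
\end{itemize}

\begin{theorem}[\citealp{DFHM22}]
$\mathsf{PureCircuit}$ is $\PPAD$-complete.
\end{theorem}

\begin{lemma}\label{lem:hardstage}
Fix $\theta\in(1/2,1]$. From a $\mathsf{PureCircuit}$ instance with $n$ nodes, one can construct in polynomial time a two-player game with costs $\ell^1,\ell^2\in[0,1]$ and a number $\sigma_0\in[1/\poly(n),1/n]$ with the following property. If $\nu$ is $\theta$-independent and
\begin{equation}\label{eq:smallgap}
\sum_{i=1}^2\Bigl[\E_\nu\ell^i(a)-\min_{a_i'}\E_\nu\ell^i(a_i',a_{-i})\Bigr]<\sigma_0,
\end{equation}
then a solution of the instance can be computed in polynomial time from the first marginal of $\nu$. With high probability it can also be computed from polynomially many samples of that marginal.
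\end{lemma}
\begin{proof}
See Appendix~\ref{app:hardstage}.
\end{proof}

The constant $1/2$ has a simple origin. Suppose a player pays $(x-y)^2$, where $x$ is her action and $y$ is her opponent's, and both have the same mean and variance $v$. Independent play costs $2v$, so $\theta$-independent play costs at least $2\theta v$. Deviating to the mean costs $v$. For $\theta>1/2$, an equilibrium must therefore have $v=0$, and correlation is of no use.

\begin{theorem}\label{thm:lower}
For every fixed $\theta>1/2$ and $m\ge2$, the problem $(2^{\sqrt H},1,\theta)$-$\Sparse$ is $\PPAD$-hard in $m$-player finite-horizon games.
\end{theorem}

\begin{proof}
We may take $m=2$, since further players can be given zero costs and no influence. Repeat the game of Lemma~\ref{lem:hardstage} for $H=\lceil(3/\sigma_0)^4\rceil$ steps, with one state per layer. Let $\nu_1,\dots,\nu_T$ be a solution. It suffices to show that some $\nu_{t,h}$ satisfies \eqref{eq:smallgap}, because we can decode all of them and check the results.

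Suppose that none does. For player $i$, define $T$ experts: at step $h$, expert $t$ plays a best response to the opponent's marginal in $\nu_{t,h}$. Let $\pi^i$ run exponential weights over these experts within the episode, using the opponent's observed actions. This is a single general policy. Against every sequence of opponent actions, its expected cost exceeds that of each expert by at most $\sqrt{H\log(T)/2}\le H^{3/4}/\sqrt2$ \citep[Theorem~2.2]{CBL06}. The opponent does not react to player $i$, since each layer has one state. Comparing with expert $t$ in episode $t$ gives
\begin{equation}\label{eq:repeat}
\frac{\Reg_T^1+\Reg_T^2}{T}\ge H\sigma_0-\sqrt2\,H^{3/4}\ge(3-\sqrt2)H^{3/4}>2,
\end{equation}
which is a contradiction.
\end{proof}

In this construction $H\ge n$ and $|G|=\poly(n)$, so any polynomial number of episodes is eventually below $2^{\sqrt H}$. By the last sentence of Lemma~\ref{lem:hardstage}, it is enough to be able to sample the learners' actions. Thus polynomial-time no-regret learning with an efficiently samplable source having $\theta>1/2$ would give a randomized polynomial-time algorithm for $\PPAD$.

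The same holds for discounted games with accuracy $1/3$, when $\gamma$ is part of the input. We use the embedding of \citet{YAB26}: make the layers into states, end in a free absorbing state, and multiply the costs of layer $h$ by $\gamma^{H-h}$. With $\gamma=1-1/H$, all values are multiplied by $\gamma^{H-1}>1/3$.

Theorem~\ref{thm:lower} concerns one signal per step, and $\theta$-independence is not preserved when many signals are combined. For games with many players, the lower bound survives any such combination.

\begin{corollary}\label{cor:many}
Fix $\rho<1/2$. Consider finite-horizon games with one state per layer and an unbounded number of players, where each cost is given as a sum of two-player tables. It is $\PPAD$-hard to find $T\le2^{\sqrt H}$ joint Markov policies with $\Reg_T^i\le T$ for all $i$, such that at each step the actions of any two players have maximal correlation at most $\rho$.
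\end{corollary}
\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

\section{Conclusion}

Efficient no-regret learning in general-sum Markov games does not require the players to agree on any random bits. A broadcast of which every player independently misses half is enough, for any number of players and any accuracy. Measured by $\theta$-independence, no weaker source is enough unless $\PPAD$ is easy.

Three questions remain. First, our algorithm enumerates joint actions and uses all players' costs. We do not know whether it has a radically uncoupled version, or a version for succinct games. Second, our packets are long and are lost as a whole. We do not know whether a shared string with independently flipped bits suffices. Third, for a fixed number of players, we have not ruled out that a loss rate above $1/2$ becomes tolerable when each action may depend on many packets.

\appendix

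\section{Related Work}

Earlier work limits correlation by bounding the number of product distributions in a mixture. Such sparse equilibria are hard to compute in Markov games \citep{FGK23,YAB26} and in extensive-form games \citep{AKSZ24,PR24}. A recent preprint \citep{Sparse26} proves hardness for constant sparsity in three-player normal-form games, and computes $\varepsilon$-approximate CCE of sparsity $O(1/\varepsilon)$ for two players. Executing a sparse equilibrium still requires exact agreement on the mixture component. We limit the reliability of the common signal and leave its length free. Other recent results concern stationary equilibria \citep{DGZ23,FKPP26} and normal-form correlated equilibria \citep{ADFGSZ26} of Markov games, with unrestricted correlation.

Imperfectly shared randomness has been studied in communication complexity \citep{CGMS17}. The arrival times of the lossy beacon follow the multivariate exponential law of \citet{MO67}. The hybrid profile $\chi$ in our analysis is the uniform crossover of population genetics, which is known to increase entropy \citep{CS18}. Summing the players' incentive constraints is the relaxation of \citet{NR10}.

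Our lower bound uses three known devices: quadratic imitation games \citep{Bab16}, a zero-sum gadget that makes players choose indices uniformly \citep{DGP09}, and a deviator who learns the episode index \citep{FGK23}. The new part is a choice of nonnegative costs for which the reduction survives correlation up to exactly $\theta=1/2$.

\section{Convergence Analysis of Algorithm~\ref{alg:stage}}\label{app:stage}

\subsection{Properties of the lossy beacon}\label{app:source}

\begin{proof}[Proof of Lemma~\ref{lem:source}]
Fix $k$ players and suppose that $j$ of them are still waiting. Packets heard by at least one of these $j$ players arrive at rate $1-2^{-j}$. Packets heard by one specified waiting player and by no other waiting player arrive at rate $2^{-j}$.

Consider a vector of $k$ distinct arrival times, and let $d_j$ be the length of the period during which exactly $j$ players wait. Each single arrival time is exponential with rate $1/2$. The joint density at this vector and the product of the marginal densities are therefore, respectively,
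\[
\prod_{j=1}^k2^{-j}e^{-(1-2^{-j})d_j}
\qquad\text{and}\qquad
\prod_{j=1}^k\tfrac12e^{-jd_j/2}.
\]
Since $1-2^{-j}\le j/2$, their ratio is at least $\prod_j2^{1-j}=2^{-k(k-1)/2}$. Given distinct times, the marks are independent and uniform. Under the product law the times are distinct almost surely. This proves the first claim.

Finally, the first packet heard by anyone is heard by a uniformly random nonempty set of players. This set is $[m]$ with probability $1/(2^m-1)$.
\end{proof}

\subsection{The effect of one packet}

Let $\mu\in\Delta(A)$. Draw $\xi\sim\mu$, $\xi'\sim\mu$ and a uniform subset $J\subseteq[m]$, all independently. Let $\chi_i=\xi_i'$ for $i\in J$ and $\chi_i=\xi_i$ for $i\notin J$.

\begin{lemma}\label{lem:symmetry}
Fix a partial profile $b$, and let $b'$ be obtained by filling its blanks in $J$ from $\xi'$. Then
\[
\E\,r(\xi,b'\vee\xi)=\E\,r(\chi,b\vee\chi).
\]
\end{lemma}

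\begin{proof}
By construction $b'\vee\xi=b\vee\chi$. Hence
\[
r(\xi,b'\vee\xi)-r(\chi,b\vee\chi)
=\sum_i\alpha_i\Bigl[c_i\bigl(\chi_i,(b\vee\chi)_{-i}\bigr)-c_i\bigl(\xi_i,(b\vee\chi)_{-i}\bigr)\Bigr].
\]
The profile $(b\vee\chi)_{-i}$ is a function of $\chi_{-i}$. So it suffices to show that $(\xi_i,\chi_{-i})$ has the same law as $\chi$.

The law of $(\xi_i,\chi_{-i})$ is the law of $\chi$ conditioned on $i\notin J$. The map $(\xi,\xi',J)\mapsto(\xi',\xi,[m]\setminus J)$ preserves the joint law, leaves $\chi$ unchanged, and exchanges the events $i\in J$ and $i\notin J$. Thus $\chi$ has the same conditional law on both events, and this is its unconditional law.
\end{proof}

\begin{lemma}\label{lem:entropy}
If $\mu(\xi)=e^{\beta\varphi(\xi)}/Z$ for some $\varphi:A\to\mathbb R$ and $\beta>0$, then $\E\varphi(\chi)\le\E\varphi(\xi)$.
\end{lemma}

\begin{proof}
Given $J$, the law $\mu'$ of $\chi$ is the product of the marginals of $\mu$ on $J$ and on $[m]\setminus J$. By subadditivity, $\Ent(\mu')\ge\Ent(\mu)$. The relative entropy of $\mu'$ with respect to $\mu$ is $\log Z-\Ent(\mu')-\beta\E_{\mu'}\varphi$, and it is nonnegative. Therefore
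\[
\beta\E_{\mu'}\varphi\le\log Z-\Ent(\mu')\le\log Z-\Ent(\mu)=\beta\E_\mu\varphi .
\]
Now average over $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stage}}

The number of packets in a slot is Poisson with mean $\eta$, so $p_k$ is indeed the law of the partial profile at time $k\eta$. Define $\varphi_K$ by the same formula as the other scores, and put $g_k=\varphi_k-\varphi_{k-1}$. Since $r(\xi,\xi)=0$, we have $\varphi_0\equiv0$.

\emph{One slot.} Slot $k$ contains a packet with probability at most $\eta$, and $|r|\le1$. Hence $|g_k|\le2\eta$. Now draw $\xi\sim\mu_k$ independently of the beacon. If the slot contains no packet, the score does not change. If it contains exactly one, then Lemma~\ref{lem:symmetry}, averaged over $b\sim p_{k-1}$, shows that the expected new score is $\E\varphi_{k-1}(\chi)$. By Lemma~\ref{lem:entropy}, this is at most $\E\varphi_{k-1}(\xi)$. The slot contains two or more packets with probability at most $\eta^2/2$. Therefore
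\begin{equation}\label{eq:drift}
\E_{\xi\sim\mu_k}\,g_k(\xi)\le\eta^2 .
\end{equation}

\emph{All slots.} Let $\Phi_k=\beta^{-1}\log\sum_\xi e^{\beta\varphi_k(\xi)}$. By Hoeffding's lemma and \eqref{eq:drift},
\[
\Phi_k-\Phi_{k-1}=\frac1\beta\log\E_{\xi\sim\mu_k}e^{\beta g_k(\xi)}\le\eta^2+\frac{\beta(4\eta)^2}{8}\le3\beta\eta^2 .
\]
Summing over $k$ gives
\[
\max_\xi\varphi_K(\xi)\le\Phi_K\le\frac{\log|A|}{\beta}+\frac{3\beta\tau^2}{K}\le\frac\delta2 .
\]
Some player is still waiting at time $\tau$ with probability at most $me^{-\tau/2}\le\delta/8$. Otherwise $b\vee\xi$ is the played profile. Hence $\max_\xi\E_\nu\,r(\xi,a)\le\delta/2+2\cdot\delta/8=3\delta/4$. The maximum separates over the coordinates of $\xi$, so it equals the left-hand side in the theorem.

\emph{Finite precision.} Replace each table by a rational one within total variation $\delta/(8\tau)$ of $\mu_k$. Here $p_{k-1}$, $\varphi_{k-1}$ and $\mu_k$ are defined exactly from the rational tables already chosen. Only the law of $\xi'$ is affected, so the right-hand side of \eqref{eq:drift} grows by at most $2\eta\delta/(8\tau)$. Over all slots this adds at most $\delta/4$, and the bound $\delta$ holds.

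To compute such a table we need $p_{k-1}$ to inverse-polynomial accuracy. There are $\prod_i(|A_i|+1)\le|A|^2$ partial profiles, and $2^m\le|A|$. The vector $p_{k-1}$ is obtained by applying $k-1$ stochastic matrices, so errors in approximating these matrices only add up. Since $K=O(\log|A|\log^2(m/\delta)/\delta^2)$, the total time is polynomial. The law $\nu$ can be approximated in the same way. \qed

\section{Convergence Analysis of Algorithm~\ref{alg:markov}}

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

Fix an episode $t$. Signals are fresh at each step, so a deviating player $i$ faces a Markov decision process. The recursion for $W^i$ is its Bellman optimality equation. Thus $W_1^i(s_1)=\inf_{\pi^i}V^i(\pi^i\odot\nu_t^{-i})$, where the infimum is over all general policies. Also $0\le W_{h+1}^i\le H-h$, so the stage costs $c_i$ lie in $[0,1]$.

Let $V_h^i$ be the cost-to-go under $\nu_t$, and let $D_h=\sum_i\alpha_{t,i}(V_h^i-W_h^i)$. With $a\sim\nu_{t,h}(\cdot\mid s)$ and $s'\sim P_h(\cdot\mid s,a)$,
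\[
D_h(s)=H\sum_i\alpha_{t,i}\Bigl[\E c_i(a)-\min_{a_i'}\E c_i(a_i',a_{-i})\Bigr]+\E D_{h+1}(s')\le H\delta+\E D_{h+1}(s'),
\]
by Theorem~\ref{thm:stage}. Hence $\sum_i\alpha_{t,i}\Gap^i(\nu_t)=D_1(s_1)\le H^2\delta=1/(2T)$.

The gaps lie in $[-B,B]$. The regret bound for exponential weights \citep[Theorem~2.2]{CBL06} gives, for every player $j$,
\[
\sum_t\Gap^j(\nu_t)\le\sum_t\sum_i\alpha_{t,i}\Gap^i(\nu_t)+\frac{\log m}{\eta'}+\frac{\eta'TB^2}{2}\le\frac12+B\sqrt{2T\log m}.
\]
Theorem~\ref{thm:stage} holds for whichever costs and weights are passed to it. Errors from rounding the values, gaps and weights therefore enter the displays above additively. Inverse-polynomial accuracy keeps their total below $1/2$. There are $T\sum_h|S_h|$ calls to Algorithm~\ref{alg:stage}, each taking polynomial time. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

We use the exploration scheme of \citet{KS02} and \citet{BT02}. Let $\zeta=\varepsilon/(16H)$. Call a triple $(h,s,a)$ \emph{known} once it has been visited $n_0$ times, and estimate its kernel from those visits. Choose the polynomial $n_0$ so that, with probability at least $1-\delta_0/2$, every such estimate has total variation error at most $\zeta/H$. We work on this event.

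Let $\widehat G$ be the game that uses the estimated kernels, and in which an unknown triple leads to zero cost for the rest of the episode. Under any joint policy, the runs in $G$ and $\widehat G$ can be coupled to agree up to the first unknown triple, except with probability $\zeta$.

As long as some joint policy reaches an unknown triple in $\widehat G$ with probability above $2\zeta$, the players play a deterministic Markov policy that maximizes this probability. They have the same data, so they compute the same policy. Each such episode visits an unknown triple with probability at least $\zeta$, and there are at most $n_0S|A|$ such visits. By a Chernoff bound, exploration ends within $O((n_0S|A|+\log(1/\delta_0))/\zeta)$ episodes, except with probability $\delta_0/2$.

Next, each player announces her costs at the known triples, rounded to within $\zeta$. She sends one bit per episode through her first action, as in \citet{HM10}. Let $T_0$ be a polynomial bound on the number of episodes used so far. For the remaining episodes, the players run Algorithm~\ref{alg:markov} on $\widehat G$ with the announced costs.

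Under any joint policy, including one with a deviating player, the coupled runs now agree and use only known triples with probability at least $1-3\zeta$. So values in the two games differ by at most $4\zeta H$, and gaps differ by at most $8\zeta H=\varepsilon/2$. Thus
\[
\Reg_T^i\le HT_0+\varepsilon T/2+H\sqrt{2T\log m}+1,
\]
which is at most $\varepsilon T$ for a polynomially large $T$. \qed

\section{Proofs for the Computational Lower Bounds (Section~\ref{sec:lower})}

Decreasing $\theta$ if necessary, write $\theta=\frac12+\lambda$ with rational $\lambda\in(0,\frac12]$. Set
\[
\omega=\frac\lambda n,\qquad\kappa=\frac\omega3,\qquad\sigma=\frac{\lambda\kappa^2}{4800n^2},\qquad N=\Bigl\lceil\frac2\sigma\Bigr\rceil,\qquad\sigma_0=\frac{\sigma}{8n+1},
\]
and let $\Gamma=\{0,1/N,\dots,1\}$.

\subsection{A fixed-point formulation}

Let $\ramp_{a,b}(x)=\min\{1,\max\{0,(x-a)/(b-a)\}\}$, and define $f:[0,1]^n\to[0,1]^n$ gate by gate. For a \textsc{nor} gate with inputs $u,u'$ and output $v$, let
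\[
f_v(x)=1-\ramp_{0.1,0.9}(\max\{x_u,x_{u'}\}).
\]
For a \textsc{purify} gate with input $u$ and outputs $v,v'$, let
\[
f_v(x)=\ramp_{0.1,0.5}(x_u),\qquad f_{v'}(x)=\ramp_{0.5,0.9}(x_u).
\]
Suppose $\|f(x)-x\|_\infty\le1/10$. Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and all others as $*$. The definitions show directly that every gate is then satisfied. For example, $x_u\ge1/2$ forces $x_v\ge0.9$ in a \textsc{purify} gate, and $x_u\le1/2$ forces $x_{v'}\le0.1$.

Let $I(v)$ be the set of inputs of the gate with output $v$, so that $|I(v)|\le2$ and $v\notin I(v)$. The function $f_v$ depends only on these inputs and is $3$-Lipschitz in the maximum norm. For a vector $y$ indexed by $\{v\}\cup I(v)$, put
\[
F_v(y)=(1-\kappa)y_v+\kappa f_v(y)\in[0,1].
\]

\subsection{A variance inequality}

For each $v$, let $X_v$ be a random element of $[0,1]$ with mean $\bar x_v$, and let $Y^v$ be a random element of $[0,1]^{\{v\}\cup I(v)}$. Define
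\begin{align*}
D_X&=\sum_v\Var X_v, &
D_Y&=\sum_v\E\Bigl[(Y^v_v-\bar x_v)^2+\omega\sum_{u\in I(v)}(Y^v_u-\bar x_u)^2\Bigr],\\
D_X'&=D_X+\omega\sum_v\sum_{u\in I(v)}\Var X_u, &
D_F&=\sum_v\E\bigl(F_v(Y^v)-\bar x_v\bigr)^2,\\
D_0&=\sum_v\Var F_v(Y^v), &
R&=\sum_v\bigl(f_v(\bar x)-\bar x_v\bigr)^2 .
\end{align*}

\begin{lemma}\label{lem:variance}
We have $\theta(D_X+D_X'+D_Y+D_F)-D_X'-D_0\ge\lambda\kappa^2R/6$.
\end{lemma}

\begin{proof}
Since $\omega n=\lambda$, we have $D_X'\le(1+\lambda)D_X$. Also $(1-\theta)(1+\lambda)\le\theta$. Hence $\theta(D_X+D_X')-D_X'\ge0$.

Next, $3\kappa=\omega$ gives $|F_v(y)-F_v(\bar x)|\le|y_v-\bar x_v|+\omega\max_{u\in I(v)}|y_u-\bar x_u|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lip}
\sum_v\E\bigl(F_v(Y^v)-F_v(\bar x)\bigr)^2\le(1+\omega)D_Y\le(1+\lambda)D_Y .
\end{equation}
A variance is at most the second moment about any point. So $D_0\le(1+\lambda)D_Y$ and $D_0\le D_F$. Averaging these two bounds,
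\[
\theta(D_Y+D_F)-D_0\ge\frac\lambda2(D_Y+D_F).
\]
Finally, $F_v(\bar x)-\bar x_v=\kappa(f_v(\bar x)-\bar x_v)$. With \eqref{eq:lip}, this gives $\kappa^2R\le2(1+\lambda)D_Y+2D_F\le3(D_Y+D_F)$, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hardstage}}\label{app:hardstage}

\emph{The game.} Player 1 chooses a node $u\in[n]$, a value $x\in\Gamma$ and a guess $\hat v\in[n]$. Player 2 chooses a node $v\in[n]$, a vector $y\in\Gamma^{\{v\}\cup I(v)}$ and a guess $\hat u\in[n]$. Let
\begin{align*}
e_1&=\one\{u=v\}\,(x-F_v(y))^2,\\
e_2&=\one\{u=v\}\,(x-y_v)^2+\omega\,\one\{u\in I(v)\}\,(x-y_u)^2,\\
z&=4n\bigl(\one\{\hat u=u\}-\one\{\hat v=v\}\bigr).
\end{align*}
Then $e_1,e_2\in[0,1]$. Put $c_1=e_1+z$ and $c_2=e_2-z$, and let $\ell^i=(c_i+4n)/(8n+1)\in[0,1]$. The game has polynomial size. Let $\mathcal G$ be the left-hand side of \eqref{eq:smallgap} computed with $c_i$ in place of $\ell^i$. The hypothesis says that $\mathcal G<\sigma$.

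Let $X_u$ have the law of $x$ under $\nu$ given that player 1 chooses node $u$. Let $Y^v$ have the law of $y$ given that player 2 chooses node $v$. Take these to be zero at nodes of probability zero. Write $1/n+\delta_i$ for the largest probability that player $i$ gives to a node. Her node distribution is then within $n\delta_i$ of uniform in total variation.

\emph{The cost of $\nu$.} We have $c_1+c_2=e_1+e_2\in[0,2]$. By $\theta$-independence, its expectation under $\nu$ is at least $\theta$ times its expectation under the product of the marginals. If both node distributions were uniform, the expectations of $e_1$ and $e_2$ under this product would be $(D_X+D_F)/n^2$ and $(D_X'+D_Y)/n^2$. Therefore
\begin{equation}\label{eq:onpath}
\E_\nu(c_1+c_2)\ge\frac{\theta}{n^2}(D_X+D_X'+D_Y+D_F)-2n(\delta_1+\delta_2).
\end{equation}

\emph{Two deviations.} Player 1 can choose $u$ uniformly, play the grid point nearest to $\E F_u(Y^u)$, and guess the most likely node of player 2. Then $\E z=-4n\delta_2$. Rounding to the grid changes a squared difference by at most $1/N$, so $\E e_1\le D_0/n^2+n\delta_2+1/N$.

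Player 2 can choose $v$ uniformly, play the relevant coordinates of $\bar x$ rounded to the grid, and guess the most likely node of player 1. Then $\E(-z)=-4n\delta_1$ and $\E e_2\le D_X'/n^2+n\delta_1+1/N$.

Best responses do at least as well as these deviations. Combining the bounds with \eqref{eq:onpath}, Lemma~\ref{lem:variance} and $2/N\le\sigma$, we get
\[
\mathcal G\ge\frac{\lambda\kappa^2R}{6n^2}+n(\delta_1+\delta_2)-\sigma=800\sigma R+n(\delta_1+\delta_2)-\sigma .
\]

\emph{Decoding.} Since $\mathcal G<\sigma$, we obtain $R<1/400$. Thus $\|f(\bar x)-\bar x\|_\infty<1/20$, and $\bar x$ yields a solution. So does every point of $[0,1]^n$ within $1/80$ of $\bar x$ in the maximum norm, because $f$ is $3$-Lipschitz. We also obtain $n\delta_1<2\sigma\le1/(2n)$, so player 1 chooses each node with probability at least $1/(2n)$. Polynomially many samples therefore estimate $\bar x$ to within $1/80$ with high probability. \qed

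\subsection{Proof of Corollary~\ref{cor:many}}\label{app:many}

Choose $\lambda$ so that $\theta\le1-\rho$. Each node $v$ now has two players of its own. The first chooses $x_v\in\Gamma$, and the second chooses $y^v\in\Gamma^{\{v\}\cup I(v)}$. Their costs are one half of
\[
\bigl(x_v-F_v(y^v)\bigr)^2
\qquad\text{and}\qquad
(x_v-y^v_v)^2+\omega\sum_{u\in I(v)}(x_u-y^v_u)^2,
\]
respectively. Every term is a nonnegative multiple of $(g-g')^2$, where $g$ and $g'$ are functions of the actions of two different players. If their maximal correlation is at most $1-\theta$, then $2\operatorname{Cov}(g,g')\le(1-\theta)(\Var g+\Var g')$. Hence $\E(g-g')^2$ is at least $\theta$ times its value under independence.

Let $X_v$ and $Y^v$ be the players' actions under a stage law. The total expected cost is then at least $\frac\theta2(D_X+D_X'+D_Y+D_F)$. The unilateral deviations to $\E F_v(Y^v)$ and to $\bar x$, rounded to the grid, have total cost at most $\frac12(D_0+D_X')+2n/N$. If $R\ge1/400$, Lemma~\ref{lem:variance} shows that the players' gains from deviating sum to at least $n^2\sigma-n\sigma\ge n\sigma_0$.

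Repeat this game for $H=\lceil(3/\sigma_0)^4\rceil$ steps, and give each of the $2n$ players the deviation from the proof of Theorem~\ref{thm:lower}. If $R\ge1/400$ at every pair $(t,h)$, then as in \eqref{eq:repeat},
\[
\frac1T\sum_i\Reg_T^i\ge n\bigl(H\sigma_0-\sqrt2\,H^{3/4}\bigr)>2n,
\]
which is a contradiction. So at some $(t,h)$ the vector of means $\bar x$ solves the $\mathsf{PureCircuit}$ instance. The reduction reads only single-player marginals, so it applies to any representation of the policies from which these can be computed. \qed

\end{document}
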